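\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{The number of operator evaluations needed for optimal convergence rates under unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a linear ill-posed equation whose right hand side is measured $n$ times under unknown noise. Jahn obtained almost optimal convergence rates for this problem and asked whether the singular value decomposition can be avoided. We consider methods which only evaluate the operator and its adjoint, and we count these evaluations. Let the squared singular values decay like $j^{-q}$, let the noise variances along the singular vectors be $O(j^{-p})$ with $1<p\le q$, and let the solution have smoothness $\nu$. A link condition of degree $r\in[0,q]$, which is void for $r=0$, measures the alignment of the noise covariance with the operator. We show that the critical number of evaluations is $n^{\tau_r}$, where
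$$\tau_r=\frac{q-r}{q-r+2}\cdot\frac{1}{(\nu+1)q+1-p}.$$
With a smaller exponent, every randomised method misses the optimal rate by a power of $n$ on some problem with Gaussian noise, even if it is given the exact data and the exact covariance. With a larger exponent, a method which knows none of the parameters attains the rate in probability up to a logarithmic factor. This upper bound needs a fourth moment condition and, if $r>0$, either Gaussian noise or $(\nu+1)q>p+1$.
\end{abstract}

\section{Introduction}

Let $K:\mathcal X\to\mathcal Y$ be a compact operator with dense range between real, separable, infinite-dimensional Hilbert spaces. The equation $K\hat x=\hat y$ is to be solved from i.i.d.\ measurements $Y_1,\dots,Y_n$ with mean $\hat y$. The noise $Z:=Y_1-\hat y$ has an unknown distribution with $\E\|Z\|^2<\infty$. We write $\Gamma$ for its covariance operator, $\bar Y_n$ for the sample mean and $(\sigma_j,u_j,v_j)_{j\in\N}$ for the singular system of $K$, so that $Kv_j=\sigma_ju_j$.

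Harrach, Jahn and Potthast \cite{HJP} showed that the discrepancy principle, applied to $\bar Y_n$ with an estimated noise level, yields the deterministic worst case rate in probability. Jahn \cite{Jahn} observed that more is possible. Suppose that $\sigma_j^2\asymp j^{-q}$ and $\E(Z,u_j)^2\asymp j^{-p}$ with $1<p<q+1$, and that $\hat x$ has smoothness $\nu$. Then the best worst case error of spectral cut-off is of order
\begin{equation}\label{rate}
n^{-\frac{\nu q}{2Q}},\qquad Q:=(\nu+1)q+1-p,
\end{equation}
and it is reached with about $n^{1/Q}$ singular vectors. He attains this rate adaptively, up to an arbitrarily small loss in the exponent and a discretisation error. To do so he rescales the equation with weights which are estimated from the components $(Y_i,u_j)$. In \cite[Section 5]{Jahn} he asks what can be done if the singular system is not available.

In that situation one typically has routines for $x\mapsto Kx$ and $y\mapsto K^*y$, and the question becomes how often they must be called. Repeated measurements change this question, because the noise itself carries information on $K$. If the variances decay along the $u_j$, then the principal components of the sample may be close to singular vectors, and they cost no evaluation of $K$. We determine how much this information is worth when $p\le q$. Rescaling with a power of the sample covariance reduces the number of evaluations by a power of $n$, provided that $\Gamma$ and $K$ are linked. Our main result is a lower bound, which shows that no other use of the noise gives a better exponent.

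Section \ref{sec:2} contains the two theorems and a comparison with earlier work. The proofs are given in Section \ref{sec:3}, and Section \ref{sec:4} lists some open questions.

\section{Main results}\label{sec:2}

Put $A:=KK^*$. Inequalities between self-adjoint operators are meant in the sense of quadratic forms, and $\lesssim$, $\asymp$ denote inequalities up to constant factors. We often use the L\"owner--Heinz inequality: $0\le B\le B'$ implies $B^s\le B'^s$ for $0\le s\le1$.

Throughout we fix $1<p\le q$ and $\nu,\rho>0$. A \emph{problem} consists of $K$, $\hat x$ and the law of $Z$. For $0\le r\le q$ and $\Lambda\ge1$, let $\mathcal P_r(\Lambda)$ be the class of problems with the following properties.
\begin{itemize}
\item[(A1)] $\Lambda^{-1}j^{-q}\le\sigma_j^2\le\Lambda j^{-q}$ for all $j$, and $\hat x$ has smoothness $(\nu,\rho)$, that is, $\hat x=(K^*K)^{\nu/2}\xi$ with $\|\xi\|\le\rho$.
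\item[(A2)] $\E(Z,u_j)^2\le\Lambda j^{-p}$ for all $j$, and $\E(Z,u)^4\le\Lambda(\E(Z,u)^2)^2$ for all $u\in\mathcal Y$. If $r=0$, the second inequality is required only for $u=u_j$, $j\in\N$.
\item[(A3)] $\Lambda^{-1}A^{r/q}\le\Gamma^{r/p}\le\Lambda A^{r/q}$.
\end{itemize}
Condition (A3) is a link condition of the kind used for regularisation in Hilbert scales \cite[Chapter 8]{EHN}. It becomes stronger as $r$ grows. For $r=0$ it is void, and we are left with the assumptions of \cite[Theorem 2.3]{Jahn}, restricted to $p\le q$. For $r=p$ it says that $\Gamma\asymp\sum_jj^{-p}u_j\otimes u_j$. It holds with $r=q$ if the components $(Z,u_j)$ are uncorrelated with variances $\asymp j^{-p}$.

A \emph{method with budget $T$} receives $Y_1,\dots,Y_n$, evaluates $K$ or $K^*$ at most $T$ times in total, and returns an element of $\mathcal X$. The arguments of the evaluations and the output are arbitrary measurable functions of the data, the earlier answers and an independent random seed. All other computations are exact and free of charge. We set
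\begin{equation}\label{exponents}
\gamma_r:=\frac{q-r}{q-r+2},\qquad\text{and, for }r<q,\qquad \mu_r:=\frac{\nu q}{2\gamma_r}=\nu\Big(\frac q2+\frac1{1-r/q}\Big).
\end{equation}

The main result limits the accuracy of every such method.

\begin{theorem}\label{lower}
Let $0\le r<q$ and $\varepsilon>0$. There is $\Lambda=\Lambda(p,q,r,\nu,\varepsilon)$ with the following property. Let $\mathcal H$ be the set of problems in $\mathcal P_r(\Lambda)$ with Gaussian noise and $\E(Z,u_j)^2\ge\Lambda^{-1}j^{-p}$ for all $j$. Let $X_n$ be the outputs of any sequence of methods with budgets $T_n\to\infty$. Then
\begin{equation}\label{low1}
\lim_{n\to\infty}\ \inf_{\mathcal H}\ \PP\left(\|X_n-\hat x\|\le\rho\,T_n^{-\mu_r-\varepsilon}\right)=0.
\end{equation}
Moreover, there is one problem in $\mathcal H$, independent of $n$, for which
\begin{equation}\label{low2}
\liminf_{n\to\infty}\ \PP\left(\|X_n-\hat x\|\le\rho\,T_n^{-\mu_r-\varepsilon}\right)=0.
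\end{equation}
Both statements remain true if the methods are also given $\hat y$ and $\Gamma$.
\end{theorem}

Statement \eqref{low2} shows that the bound also applies in the setting of \cite{Jahn}, where the problem is fixed as $n\to\infty$.

The matching method is Algorithm \ref{alg}. It computes iterated Tikhonov approximations by the preconditioned conjugate gradient method (PCG). The weights of \cite{Jahn} are replaced by powers of the sample covariance, which serve as preconditioners. The right power is unknown, so several are tried side by side. The propagated noise is estimated by solving the same equations for a few differences of measurements. The regularisation parameter is then chosen by Lepski's principle in the form of Goldenshluger and Lepski \cite{GL}. We write $\ell:=\lceil\log n\rceil$ and $N:=\lfloor n/2\rfloor$, and take $n$ so large that $N\ge\ell^3$.

\begin{algorithm}[ht]
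\caption{Regularisation with rescaling by the sample covariance}\label{alg}
\begin{algorithmic}[1]
\STATE Set $Z_j':=(Y_{2j}-Y_{2j-1})/\sqrt2$ for $j\le N$ and $\hat\Gamma:=N^{-1}\sum_{j\le N}Z_j'\otimes Z_j'$;
\STATE Set $P_{a,b}:=(\hat\Gamma+2^{-a})^{b/\ell}$ for $a,b=0,\dots,\ell^2$;
\FOR{$i=0,\dots,\ell^2$, aborting as soon as the budget is used up,}
\STATE Set $\alpha_i:=2^{-i}$;
\FOR{$y=\bar Y_n,Z_1',\dots,Z_{\ell^3}'$}
\STATE Set $x:=0$;
\FOR{$s=1,\dots,\ell$}
\STATE Run PCG for $(A+\ell\alpha_i)z=y-Kx$ from $z=0$ with all preconditioners $P_{a,b}$, one step each per round, until some iterate $z$ has a residual of norm at most $\alpha_i\|y\|/(\ell n)$;
\STATE Set $x:=x+K^*z$;
\ENDFOR
\STATE Set $\tilde R_i(y):=x$;
\ENDFOR
\STATE Set $x_i:=\tilde R_i(\bar Y_n)$, $\ s_i^2:=\ell^{-3}\sum_{j\le\ell^3}\|\tilde R_i(Z_j')\|^2$, $\ \delta_i:=\frac{\ell}{\sqrt n}(1+\max_{j\le i}s_j)$;
\ENDFOR
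\STATE Let $i_{\max}$ be the last completed level (return $0$ if there is none);
\STATE Return $X_n:=x_{\hat\imath}$, where $\hat\imath$ is the smallest minimiser over $i\le i_{\max}$ of
$$\Phi(i):=2\delta_i+\max_{i\le j\le i_{\max}}\big(\|x_j-x_i\|-2\delta_j\big)_+.$$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Let $0\le r\le q$ and $\Lambda\ge1$, and consider the problems in $\mathcal P_r(\Lambda)$. If $r>0$, assume in addition that the noise is Gaussian or that $(\nu+1)q>p+1$. Let $X_n$ be the output of Algorithm \ref{alg} with budget $T_n\ge\ell^{11}$. Then there is $L=L(p,q,r,\nu,\rho,\Lambda)$ such that, uniformly over these problems,
\begin{equation}\label{up}
\lim_{n\to\infty}\PP\left(\|X_n-\hat x\|\le L\max\left\{\Big(\frac{\ell}{\sqrt n}\Big)^{\frac{\nu q}{Q}},\ \Big(\frac{T_n}{\ell^{11}}\Big)^{-\mu_r}\right\}\right)=1.
\end{equation}
For $r=q$ the second term of the maximum is omitted.
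\end{theorem}

The algorithm uses none of $p,q,r,\nu,\rho,\Lambda$. Truncation after $k$ singular vectors causes a worst case error of order $k^{-\nu q/2}$. So, in terms of exponents, $T$ evaluations are worth $T^{1+2/(q-r)}$ singular vectors and no more. For the rate \eqref{rate} this gives the following threshold.

\begin{corollary}\label{cor}
Let $0\le r\le q$, $\tau_r:=\gamma_r/Q$, and $T_n=\lceil n^\tau\rceil$ with $\tau>0$.
\begin{itemize}
\item[(i)] If $\tau>\tau_r$, then under the assumptions of Theorem \ref{upper} the error of Algorithm \ref{alg} is at most $L(\ell/\sqrt n)^{\nu q/Q}$ with probability tending to one.
\item[(ii)] If $\tau<\tau_r$, then there are $\Lambda$ and $\varepsilon'>0$ such that every sequence of methods with budgets $T_n$ satisfies
$$\liminf_{n\to\infty}\PP\big(\|X_n-\hat x\|\le n^{-\frac{\nu q}{2Q}+\varepsilon'}\big)=0$$
for some problem in $\mathcal P_r(\Lambda)$ with Gaussian noise.
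\end{itemize}
\end{corollary}

Indeed, $\tau_r\mu_r=\nu q/(2Q)$ for $r<q$. So (i) follows from \eqref{up}, and (ii) follows from \eqref{low2} with $\varepsilon$ so small that $\tau(\mu_r+\varepsilon)<\tau_r\mu_r$.

\begin{remark}
The variances $\E(Z,u_j)^2\asymp j^{-p}$ determine the rate \eqref{rate}, but they do not determine its cost. For Gaussian noise with uncorrelated components, $\ell^{11}$ evaluations suffice up to the logarithmic factor in \eqref{up}. For Gaussian noise with variances of the same order and arbitrary correlations, the exponent $\tau_0=q/((q+2)Q)$ cannot be improved.
\end{remark}

\begin{example}
Let $K$ be the inverse of $-d^2/dt^2$ on $L^2(0,1)$ with Dirichlet boundary conditions, so that $q=4$. Let the noise be Gaussian, with $\Gamma$ the inverse of $-\frac d{dt}a\frac d{dt}$ under the same boundary conditions. Here $a$ is an unknown measurable function which is bounded above and away from zero. Comparing quadratic forms gives $\Gamma\asymp K=A^{1/2}$, so $p=r=2$. For $\nu=1$ the rate is $n^{-2/7}$, and spectral cut-off uses $n^{1/7}$ singular vectors. The exponent without a link condition is $\tau_0=2/21$, while Algorithm \ref{alg} works with any exponent above $\tau_2=1/14$. If $a$ is Lipschitz, both differential operators have the domain $H^2\cap H_0^1$. Then $\Gamma^2\asymp A$, so $r=4$ and $\ell^{11}$ evaluations suffice.
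\end{example}

We now compare the results with earlier work. The complexity of linear operator equations under source conditions goes back to Nemirovsky \cite{Nem}. The exponent $\mu_0$ is the classical one of conjugate gradients for polynomially decaying singular values \cite[Chapter 7]{EHN}, and Velikanov and Yarotsky \cite{VY} proved matching lower bounds for the residuals of that method. Lower bounds for all randomised methods for linear systems are due to Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}, Derezi\'nski, Epperly and Meyer \cite{DEM}, and Shamir \cite{Sha}. Theorem 1.4 of \cite{DEM} takes outlying singular values into account, so the exponent for $r=0$ is the expected one. It is also known that preconditioning in Hilbert scales accelerates iterative regularisation, see Egger and Neubauer \cite{EN}.

To our knowledge, no earlier lower bound covers methods which are given an operator $\Gamma$ satisfying (A3) with $r>0$. Such a $\Gamma$ reveals the approximate position of the spectral subspaces of $A$ on all scales, so a rotation invariant random matrix cannot serve as the hard instance. Our construction rests on a rank-one perturbation of a diagonal matrix which is huge relative to the matrix, but changes a fractional power of it only by a bounded factor (Lemma \ref{rankone}). A Wishart matrix can be hidden behind this perturbation without violating (A3).

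For the Wishart matrix we use the conditioning argument of \cite{BHSW}. A two-sided version of it appears in \cite{WF}, and the kernel of a singular Wishart matrix is used as a hidden object in \cite{ZWZ}. Lemma \ref{kernel} proves the form we need. The upper bound combines standard tools with a perturbation bound for powers of $\hat\Gamma$ (Lemma \ref{precond}).

\section{Proofs}\label{sec:3}

\subsection{Proof of Theorem \ref{lower}}

By \eqref{exponents} we can fix $r/q<\theta<\theta'<1$ with
\begin{equation}\label{theta}
\nu\Big(\frac q2+\frac1{1-\theta'}\Big)<\mu_r+\varepsilon.
\end{equation}
For $m\in\N$ we set
$$D:=\diag(D_0,\dots,D_m),\qquad D_a:=4^{-a},\qquad w:=\big(D_a^{\theta'/2}\big)_{a=0}^m\in\R^{m+1}.$$
Note that $\|D^{-1/2}w\|\ge2^{m(1-\theta')}$. So $D+ww^T$ and $D$ are not comparable uniformly in $m$. Their powers of order $\theta$ are.

\begin{lemma}\label{rankone}
There is $c_0=c_0(\theta,\theta')\ge1$ such that $(D+sww^T)^\theta\le c_0D^\theta$ for all $m\in\N$ and $0\le s\le9$.
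\end{lemma}

\begin{proof}[Proof of Lemma \ref{rankone}]
We use $t^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty\lambda^\theta\big(\lambda^{-1}-(t+\lambda)^{-1}\big)d\lambda$ and the Sherman--Morrison formula. For $f\in\R^{m+1}$ they give
\begin{equation}\label{SM}
\big(f,[(D+sww^T)^\theta-D^\theta]f\big)=\frac{\sin\pi\theta}{\pi}\int_0^\infty\lambda^\theta h(\lambda)\big(f,(D+\lambda)^{-1}w\big)^2d\lambda,
\end{equation}
where
$$h(\lambda):=\frac{s}{1+s(w,(D+\lambda)^{-1}w)}\le\min\Big\{9,\ \min_{a}\frac{D_a+\lambda}{D_a^{\theta'}}\Big\}.$$
For $D_m\le\lambda\le1$ there is an index $a$ with $\lambda\le D_a\le4\lambda$. It follows that $h(\lambda)\le9\lambda^{1-\theta'}$ for all $\lambda\ge D_m$. For $\lambda\le D_m$ the choice $a=m$ gives $h(\lambda)\le2D_m^{1-\theta'}$.

Put $g:=D^{\theta/2}f$, $\beta:=(\theta'-\theta)/2\in(0,1/2)$ and $\psi(t):=t^\beta/(1+t)$. Then
$$\big|(f,(D+\lambda)^{-1}w)\big|\le\sum_a|g_a|\frac{D_a^\beta}{D_a+\lambda}=\lambda^{\beta-1}\sum_a|g_a|\psi(D_a/\lambda).$$
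Both $c_1:=\sup_{t>0}\sum_{a\in\mathbb Z}\psi(4^at)$ and $c_2:=\int_0^\infty\psi(t)\,dt/t$ are finite. By the Cauchy--Schwarz inequality, the part $\lambda\ge D_m$ of the integral in \eqref{SM} is at most
$$9\int_0^\infty\Big(\sum_a|g_a|\psi(D_a/\lambda)\Big)^2\frac{d\lambda}\lambda\le9c_1\sum_ag_a^2\int_0^\infty\psi(D_a/\lambda)\frac{d\lambda}\lambda=9c_1c_2\|g\|^2.$$
For $\lambda\le D_m$ we have $(f,(D+\lambda)^{-1}w)^2\le\|g\|^2\sum_aD_a^{2\beta-2}\le2\|g\|^2D_m^{2\beta-2}$. So this part of the integral is at most
$$D_m^{1+\theta}\cdot2D_m^{1-\theta'}\cdot2D_m^{2\beta-2}\|g\|^2=4\|g\|^2.$$
Since $\|g\|^2=(f,D^\theta f)$, the claim follows.
\end{proof}

Next we show that the kernel of a nearly square Gaussian matrix cannot be located with few evaluations. We write $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm and $P_U$ for the orthogonal projection onto a subspace $U$.

\begin{lemma}\label{kernel}
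Let $d\ge16$ and $T+1\le d/4$, and let $G\in\R^{d\times(d-2)}$ have i.i.d.\ standard Gaussian entries. Let $\xi\in\R^d$ be computed from at most $T$ adaptive evaluations of $G$ or $G^T$ and a random seed independent of $G$. Then, with probability at least $1-40(T+1)/d$,
$$\|\xi-h\|\ge\|h\|/2\qquad\text{for all }h\in\ker G^T.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{kernel}]
We condition on the seed, assume that exactly $T$ evaluations are made, and append the evaluation $G^T\xi$. For $t=0,\dots,T+1$ we construct a filtration $(\mathcal F_t)$, subspaces $U_t\subset\R^d$ and $V_t\subset\R^{d-2}$ of codimension $t$, and linear maps $E_t:U_t\to\R^d$. With $G_t:=P_{U_t}G|_{V_t}$ they will have the following properties.
\begin{itemize}
\item[(a)] $U_t$, $V_t$, $E_t$ and $G-P_{U_t}GP_{V_t}$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the map $G_t:V_t\to U_t$ is standard Gaussian.
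\item[(b)] Among the first $t$ evaluations, the arguments of $G^T$ are orthogonal to $U_t$ and those of $G$ are orthogonal to $V_t$. In particular, the answers are $\mathcal F_t$-measurable.
\item[(c)] $P_{U_t}E_t$ is the identity on $U_t$, and $\ker G^T=E_t(\ker G_t^T)$.
\end{itemize}
We start with the full spaces and $E_0=I$. Suppose that step $t$ is done. By (b), the next evaluation is determined by $\mathcal F_t$. In each of the two cases below we choose unit vectors $u\in U_t$ and $v\in V_t$, and set $U_{t+1}:=U_t\cap u^\perp$ and $V_{t+1}:=V_t\cap v^\perp$. We also define vectors $a,b$ and let $\mathcal F_{t+1}$ be generated by $\mathcal F_t$, $a$ and $b$.

\emph{Case 1: the next evaluation is $G^Ty$.} Choose $u$ with $P_{U_t}y\in\R u$. Set $a:=G_t^Tu$, $v:=a/\|a\|$ and $b:=P_{U_{t+1}}G_tv$. Given $\mathcal F_t$, the vector $a$ is standard Gaussian in $V_t$ and independent of $P_{U_{t+1}}G_t$. Hence, given $\mathcal F_t$ and $a$, both $b$ and $G_{t+1}$ are standard Gaussian and they are independent. As $G_t=ua^T+bv^T+G_{t+1}P_{V_{t+1}}$, this gives (a) and (b). For $s\in\R$ and $h\in U_{t+1}$ we have
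$$G_t^T(su+h)=\big(s\|a\|+(b,h)\big)v+G_{t+1}^Th.$$
So (c) holds with $E_{t+1}h:=E_th-\|a\|^{-1}(b,h)E_tu$. The vector $b$ is conditionally centred, $\E\|b\|^2=d-t-1$ and $\E\|a\|^{-2}=1/(d-t-4)$. Therefore
\begin{equation}\label{growth}
\E\big[\|E_{t+1}\|_{HS}^2\,\big|\,\mathcal F_t\big]=\|E_t\|_{HS}^2+\Big(\frac{d-t-1}{d-t-4}-1\Big)\|E_tu\|^2\le\Big(1+\frac6d\Big)\|E_t\|_{HS}^2.
\end{equation}

\emph{Case 2: the next evaluation is $Gx$.} Choose $v$ with $P_{V_t}x\in\R v$. Set $b:=G_tv$, $u:=b/\|b\|$ and $a:=P_{V_{t+1}}G_t^Tu$. Properties (a) and (b) follow as before. Now
$$G_t^T(su+h)=s\|b\|v+sa+G_{t+1}^Th,$$
which vanishes exactly if $s=0$ and $G_{t+1}^Th=0$. So (c) holds with $E_{t+1}:=E_t|_{U_{t+1}}$, and $\|E_{t+1}\|_{HS}\le\|E_t\|_{HS}$.

Now let $t=T+1$. By (c), the map $F:=E_t-I$ sends $U_t$ into $U_t^\perp$. From \eqref{growth} and $t\le d/4$ we get
$$\E\|F\|_{HS}^2\le de^{6t/d}-(d-t)\le15t.$$
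Given $\mathcal F_t$, the space $\ker G_t^T$ is a uniformly distributed plane in $U_t$. Hence
$$\E\|FP_{\ker G_t^T}\|_{HS}^2=\frac2{d-t}\E\|F\|_{HS}^2\le\frac{40t}d.$$
By Markov's inequality, $\|FP_{\ker G_t^T}\|\le1$ with probability at least $1-40t/d$. On this event every $h\in\ker G^T$ has the form $h'+Fh'$, with $h'=P_{U_t}h$ and $\|h\|\le2\|h'\|$. Since $\xi\perp U_t$ by (b), we obtain $\|\xi-h\|\ge\|h'\|\ge\|h\|/2$.
\end{proof}

We combine the two lemmas into a finite-dimensional problem which is hard for a given large budget $T$. Set
$$\eta:=1/\log T,\qquad d:=\lceil(T+1)/\eta\rceil,$$
and let $m$ be the smallest integer with $2^{m(1-\theta')}\ge8d/\eta$. With $G$ from Lemma \ref{kernel} we put $\tilde G:=G/\sqrt d$ and $W:=\tilde G\tilde G^T$. Define
\begin{align*}
K_T:(\R^{m+1}\otimes\R^d)\oplus\R^{d-2}&\to\R^{m+1}\otimes\R^d,\\
(x,x')&\mapsto d^{-q/2}\big((D^{1/2}\otimes I)x+w\otimes\tilde Gx'\big).
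\end{align*}
Then
\begin{equation}\label{AT}
K_TK_T^*=d^{-q}\big(D\otimes I+ww^T\otimes W\big)\ \ge\ d^{-q}D\otimes I=:B_T.
\end{equation}

\begin{proposition}\label{block}
For all sufficiently large $T$ there are a vector $\hat x_T$ and an event $\Omega_T$, both determined by $G$, with $\PP(\Omega_T)\ge1-5\eta$ and the following properties.
\begin{itemize}
\item[(i)] $K_T\hat x_T$ does not depend on $G$.
\item[(ii)] On $\Omega_T$ we have $(K_TK_T^*)^\theta\le c_0B_T^\theta$, and $\hat x_T$ has smoothness $(\nu,\eta\rho)$ relative to $K_T$.
\item[(iii)] If $X$ is computed from at most $T$ evaluations of $K_T$ or $K_T^*$ and a seed independent of $G$, then
$$\PP\big(\Omega_T\cap\{\|X-\hat x_T\|\le\rho T^{-\mu_r-\varepsilon}\}\big)\le40\eta.$$
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{block}]
Let $e\in\R^d$ be the first unit vector, $h:=P_{\ker G^T}e$, and $W^+$ the pseudoinverse of $W$. We set
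$$\Omega_T:=\Big\{\|W\|\le9,\quad\frac\eta d\le\|h\|^2\le\frac1{\eta d},\quad(e,W^+e)\le\frac d\eta\Big\}.$$
The standard bound for Gaussian matrices \cite[Theorem II.13]{DS} gives $\PP(\|G\|>3\sqrt d)\le\exp(-d/2)\le\eta$. The variable $\|h\|^2$ has the Beta$(1,(d-2)/2)$ distribution, so $\E\|h\|^2=2/d$ and $\PP(\|h\|^2\le s)\le sd/2$. By rotation invariance and the formula for the mean of an inverse Wishart matrix,
$$\E(e,W^+e)=d^{-1}\E\tr W^+=\E\tr(G^TG)^{-1}=d-2.$$
With Markov's inequality we obtain $\PP(\Omega_T)\ge1-5\eta$.

Put $z:=D^{-1/2}w$ and $\zeta:=\|z\|$, so that $\zeta\ge8d/\eta$. With $f:=(I+\zeta^2W)^{-1}e$ we define
$$x^\circ:=\big(z\otimes f,\ \zeta^2\tilde G^Tf\big)=d^{q/2}K_T^*(D^{-1}w\otimes f).$$
Then $x^\circ\perp\ker K_T$, and $K_Tx^\circ=d^{-q/2}w\otimes e$ does not depend on $G$. On $\Omega_T$ the spectral decomposition of $W$ yields
\begin{align}
\|f-h\|^2&\le\zeta^{-2}(e,W^+e)\le\frac{\eta}{64d},\label{fh}\\
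\|x^\circ\|^2&=\zeta^2(e,f)\le\zeta^2\|h\|^2+(e,W^+e)\le\frac{4\zeta^2}{\eta d}.\label{xnorm}
\end{align}
By \eqref{AT}, all non-zero singular values of $K_T$ are at least $\sigma_*:=d^{-q/2}2^{-m}$. We set
$$\hat x_T:=c_Tx^\circ,\qquad c_T:=\eta\rho\,\sigma_*^\nu\,\frac{\sqrt{\eta d}}{2\zeta}.$$
The constant $c_T$ is deterministic, so (i) holds. On $\Omega_T$ we have $\|\hat x_T\|\le\eta\rho\sigma_*^\nu$ by \eqref{xnorm}, which gives the smoothness in (ii). In an eigenbasis of $W$, the matrix $K_TK_T^*$ is the direct sum of the matrices $d^{-q}(D+sww^T)$, where $s$ runs through the eigenvalues of $W$. The matrix $B_T$ is not affected by this change of basis. So Lemma \ref{rankone} completes the proof of (ii).

For (iii), note that one evaluation of $K_T$ or $K_T^*$ can be carried out with one evaluation of $G$ or $G^T$. Let $X^{(1)}$ be the component of $X$ in $\R^{m+1}\otimes\R^d$, and set $\xi:=c_T^{-1}\zeta^{-2}(z^T\otimes I)X^{(1)}$. Then $\|X-\hat x_T\|\ge c_T\zeta\|\xi-f\|$. By Lemma \ref{kernel}, we have $\|\xi-h\|\ge\|h\|/2$ outside an event of probability at most $40\eta$. If $\Omega_T$ holds as well, then \eqref{fh} gives
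$$\|X-\hat x_T\|\ge c_T\zeta\Big(\frac12-\frac18\Big)\sqrt{\frac\eta d}\ge\frac{\eta^2\rho\,\sigma_*^\nu}8.$$
By the choice of $m$, we have $\sigma_*\ge\frac12d^{-q/2}(8d/\eta)^{-1/(1-\theta')}$. Since $d\asymp T\log T$, it follows from \eqref{theta} that $\eta^2\sigma_*^\nu/8>T^{-\mu_r-\varepsilon}$ for large $T$.
\end{proof}

We come to the main proof. Take finitely or infinitely many sample sizes $n_1<n_2<\dots$ such that Proposition \ref{block} applies to the budgets $T^{(i)}:=T_{n_i}$, and such that the associated parameters satisfy
\begin{equation}\label{lacunary}
d_{i+1}\ge2d_i,\qquad\sum_i\sqrt{\eta_i}\le\frac1{50}.
\end{equation}
Using an independent Gaussian matrix for each block, we define
\begin{align*}
K&:=\diag(j^{-q/2})_{j\in\N}\oplus\bigoplus_iK_{T^{(i)}},&\hat x&:=0\oplus\bigoplus_i\hat x_{T^{(i)}},\\
B&:=\diag(j^{-q})_{j\in\N}\oplus\bigoplus_iB_{T^{(i)}},&\Gamma&:=B^{p/q},
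\end{align*}
and let the noise be centred Gaussian with covariance $\Gamma$. The underlying spaces are identified with $\mathcal X$ and $\mathcal Y$ by fixed isometries. By the Borel--Cantelli lemma, almost surely all but finitely many of the events $\Omega_{T^{(i)}}$ occur. So $K$ and $\hat x$ are almost surely well defined.

For $t\ge1$, the number of eigenvalues of $B$ which are at least $t^{-q}$ lies between $\lfloor t\rfloor$ and
$$t+\sum_{i:\,d_i\le t}d_i\Big(1+\frac q2\log_2\frac t{d_i}\Big)\lesssim t,$$
where we used \eqref{lacunary}. So the ordered eigenvalues of $B$ are $\asymp j^{-q}$, with constants depending only on $q$. In particular, $\Gamma$ has finite trace.

Suppose that all the events $\Omega_{T^{(i)}}$ occur. We check that the problem then lies in $\mathcal H$. By \eqref{AT} and Proposition \ref{block}(ii),
$$B\le A\qquad\text{and}\qquad B^\theta\le A^\theta\le c_0B^\theta.$$
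Hence $K$ is compact with dense range, and $\sigma_j^2\asymp j^{-q}$ by the min-max principle. As $\sum_i\eta_i^2\le1$, the solution has smoothness $(\nu,\rho)$. This is (A1). Since $r/q<\theta$, the L\"owner--Heinz inequality gives $A^{r/q}\asymp B^{r/q}=\Gamma^{r/p}$, which is (A3). Since $p\le q$, it also gives $\Gamma\le A^{p/q}$. As the noise is Gaussian, (A2) follows. Finally, with $\theta_0:=\min(\theta,p/q)$, Jensen's inequality yields
$$\E(Z,u_j)^2=(u_j,B^{p/q}u_j)\ge(u_j,B^{\theta_0}u_j)^{\frac p{q\theta_0}}\gtrsim(u_j,A^{\theta_0}u_j)^{\frac p{q\theta_0}}\asymp j^{-p}.$$
All constants depend only on $p,q,\theta,\theta'$, and this determines $\Lambda$.

Let $\pi_i$ be the conditional probability, given all the Gaussian matrices, that $\|X_{n_i}-\hat x\|\le\rho\,T_{n_i}^{-\mu_r-\varepsilon}$. Both $\hat y$ and $\Gamma$ are deterministic, the former by Proposition \ref{block}(i). So the measurements and the other blocks together form a seed which is independent of the $i$-th matrix. Proposition \ref{block}(iii), applied to the $i$-th block of $X_{n_i}$, gives $\E[\pi_i\mathbf 1_{\Omega_{T^{(i)}}}]\le40\eta_i$. Therefore
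$$\PP\big(\text{for some }i,\ \Omega_{T^{(i)}}\text{ fails or }\pi_i>\sqrt{\eta_i}\big)\le\sum_i\big(5\eta_i+40\sqrt{\eta_i}\big)<1.$$
So some realisation is a problem in $\mathcal H$ with $\pi_i\le(\log T_{n_i})^{-1/2}$ for all $i$. Taking a single block with $n_1=n$ large proves \eqref{low1}. Taking an infinite sequence which satisfies \eqref{lacunary} proves \eqref{low2}.\hfill$\square$

\subsection{Proof of Theorem \ref{upper}}

In this subsection $n$ is large, and all constants depend only on $p,q,r,\nu,\rho,\Lambda$. We set
$$k:=\min\big\{(n/\ell^2)^{1/Q},\ (T_n/\ell^{11})^{1/\gamma_r}\big\}\ge1,\qquad i_*:=\lfloor q\log_2k\rfloor,$$
where the second entry of the minimum is omitted if $r=q$. Since $Q>1$, we have $k\le n$ and $i_*\lesssim\ell$. Moreover, $k^{-q}\le\alpha_{i_*}\le2k^{-q}$. We have to show that $\|X_n-\hat x\|\lesssim k^{-\nu q/2}$ with probability tending to one.

Let $Z'$ stand for $Z_1'$ or for $\sqrt n(\bar Y_n-\hat y)$. Both are centred with covariance $\Gamma$, and both satisfy the fourth moment bound in (A2) with $\Lambda+3$ in place of $\Lambda$. Expanding in an orthonormal basis and using Minkowski's inequality, we obtain for bounded operators $F$ that
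\begin{equation}\label{fourth}
\E\|FZ'\|^4\le(\Lambda+3)\big(\tr F\Gamma F^*\big)^2.
\end{equation}
For $r=0$ we use this only when $F^*F$ is diagonal in $(u_j)$, and then the bound for $u=u_j$ suffices.

\begin{lemma}\label{precond}
With probability tending to one, for every $i\le i_*$ one of the preconditioners satisfies $P_{a,b}\asymp(A+\alpha_i)^{r/q}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{precond}]
For $r=0$ take $b=0$. Let $r>0$ and $i\le i_*$. Put $k_i:=\alpha_i^{-1/q}\le n^{1/Q}$ and choose $\lambda=2^{-a}\in(k_i^{-p}/2,k_i^{-p}]$. Then $0\le a\lesssim\ell$. We set
$$B:=\Gamma+\lambda,\qquad\hat B:=\hat\Gamma+\lambda,\qquad\Delta:=\hat\Gamma-\Gamma,\qquad s:=\tfrac12\max(1,r/p),$$
and further
$$H:=B^{-1/2},\qquad F:=(B/\lambda)^{s-1/2}H,\qquad\omega:=\|F\Delta H\|.$$

We first show that $\omega$ is small. By (A1), (A3) and the min-max principle, the eigenvalues of $\Gamma$ are $\asymp j^{-p}$. Since $0\le p(2s-1)\le q-p$, this gives $\|FH^{-1}\|^2\lesssim k_i^{q-p}$ and
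$$\tr H\Gamma H\lesssim k_i,\qquad\tr F\Gamma F\lesssim k_i+\sum_{j\le k_i}(k_i/j)^{q-p}\lesssim\ell\,k_i^{\max(1,q-p)}.$$
By independence, the Cauchy--Schwarz inequality and \eqref{fourth},
$$\E\omega^2\le\E\|F\Delta H\|_{HS}^2\le\frac1N\E\big[\|FZ_1'\|^2\|HZ_1'\|^2\big]\lesssim\frac\ell n\,k_i^{\max(2,q+1-p)}.$$
We always have $Q>q+1-p$. If $(\nu+1)q>p+1$, then also $Q>2$, and the right hand side is $O(n^{-c})$ for some $c>0$.

For Gaussian noise we use instead the bound of Koltchinskii and Lounici \cite[Theorem 4]{KL}. It states that the sample covariance $\hat\Sigma$ of $N$ i.i.d.\ centred Gaussian vectors with covariance $\Sigma$ satisfies
$$\E\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\|\Sigma\|\tr\Sigma/N}+\tr\Sigma/N.$$
Applied to the vectors $HZ_j'$, it gives
$$\E\omega\le\|FH^{-1}\|\,\E\|H\Delta H\|\lesssim\big(k_i^{q+1-p}/n\big)^{1/2}=O(n^{-c}).$$
In both cases, for any fixed $\omega_0\in(0,1/2]$, we have $\omega\le\omega_0$ for all $i\le i_*$ with probability tending to one. We work on this event.

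Since $\|H\Delta H\|\le\omega$, we have $B/2\le\hat B\le3B/2$. If $r\le p$, the L\"owner--Heinz inequality gives $\hat B^{r/p}\asymp B^{r/p}$. If $r>p$, then $s>1/2$. In this case we use Cauchy's formula on the line $\operatorname{Re}z=\lambda/2$, oriented downwards:
$$B^s\hat B^{-s}-I=\frac1{2\pi\mathrm i}\int z^{-s}B^s(z-B)^{-1}\Delta(z-\hat B)^{-1}dz.$$
On this line $|z-t|\ge\max(t/2,|z|)$ for all $t\ge\lambda$. Hence $\|B(z-B)^{-1}\|\le2$ and $\|\hat B^{1/2}(z-\hat B)^{-1}\|\le\sqrt{2/|z|}$. Moreover, $\|B^{s-1}\Delta B^{-1/2}\|=\lambda^{s-1/2}\omega$ and $\|B^{1/2}\hat B^{-1/2}\|\le\sqrt2$. It follows that
$$\|B^s\hat B^{-s}-I\|\le\lambda^{s-1/2}\omega\int|z|^{-s-1/2}|dz|\lesssim\omega.$$
For small $\omega_0$ this is at most $1/2$. Then $\|\hat B^sf\|\asymp\|B^sf\|$ for all $f$, so again $\hat B^{r/p}\asymp B^{r/p}$.

By (A3) we now have
$$\hat B^{r/p}\asymp\Gamma^{r/p}+\lambda^{r/p}\asymp A^{r/q}+\alpha_i^{r/q}\asymp(A+\alpha_i)^{r/q}.$$
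Finally, take $b:=\lceil\ell r/p\rceil$. On the spectrum of $\hat B$ we have $|\log t|\lesssim\ell$, and so $P_{a,b}=\hat B^{b/\ell}\asymp\hat B^{r/p}$.
\end{proof}

Next we control the effect of the inexact solves. Exact iterated Tikhonov regularisation is given by
$$R_iy=\sum_j\frac{1-\phi_i(\sigma_j^2)}{\sigma_j}(y,u_j)v_j,\qquad\phi_i(t):=\Big(1+\frac t{\ell\alpha_i}\Big)^{-\ell}.$$
One update in Algorithm \ref{alg} has the form $x\mapsto x+K^*(A+\ell\alpha_i)^{-1}(y-Kx+e)$ with $\|e\|\le\alpha_i\|y\|/(\ell n)$. The operators $I-K^*(A+\ell\alpha_i)^{-1}K$, $A(A+\ell\alpha_i)^{-1}$ and $I-A(A+\ell\alpha_i)^{-1}$ are contractions, and $\|K^*(A+\ell\alpha_i)^{-1}\|\le\alpha_i^{-1/2}$. Summing over the $\ell$ updates, we see that $\|y-Kx\|\le2\|y\|$ throughout, and that
\begin{equation}\label{inexact}
\|\tilde R_i(y)-R_iy\|\le\|y\|/n\qquad\text{for all }i\le i_{\max}.
\end{equation}

\begin{lemma}\label{cost}
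On the event of Lemma \ref{precond}, the levels $0,\dots,i_*$ are completed within the budget.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{cost}]
Fix $i\le i_*$, let $P$ be the preconditioner from Lemma \ref{precond}, and put $t:=\lceil k^{\gamma_r}\rceil$. The quotient $(f,(A+\ell\alpha_i)f)/(f,Pf)$ is $\gtrsim\alpha_i^{1-r/q}$ for all $f\ne0$. For $f\perp u_1,\dots,u_t$ it is $\lesssim\ell(\sigma_{t+1}^2+\alpha_i)^{1-r/q}$. So, apart from at most $t$ larger eigenvalues, the spectrum of $P^{-1/2}(A+\ell\alpha_i)P^{-1/2}$ lies in an interval whose endpoints have ratio
$$\kappa\lesssim\ell\big(1+\sigma_{t+1}^2/\alpha_i\big)^{1-r/q}\lesssim\ell\,k^{(1-\gamma_r)(q-r)}=\ell\,k^{2\gamma_r}.$$

We use the classical bound for outlying eigenvalues \cite{AL}. PCG minimises the energy norm of the error over the residual polynomials of a given degree. Take the Chebyshev polynomial of degree $s$ for the interval, normalised to be one at zero. Multiply it by a factor $1-\lambda/\lambda'$ for each larger eigenvalue $\lambda'$. These factors have modulus at most one on the interval. So after $t+s$ steps the energy norm of the error has decreased by a factor $2\exp(-2s/\sqrt\kappa)$, and the norm of the residual is at most
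$$4\big(1+\|A\|/\alpha_i\big)^{1/2}\exp(-2s/\sqrt\kappa)\,\|y\|.$$
Since $\alpha_i\ge n^{-q}$, each solve ends after $O(t+\ell\sqrt\kappa)=O(\ell^{3/2}k^{\gamma_r})$ rounds. One round costs $O(\ell^4)$ evaluations, there are $O(\ell^4)$ solves per level, and there are $O(\ell)$ levels up to $i_*$. The total is $O(\ell^{21/2}k^{\gamma_r})$. For large $n$ this is less than $\ell^{11}k^{\gamma_r}\le T_n$.
\end{proof}

It remains to analyse the choice of the level. The approximation error $b_i:=\|R_i\hat y-\hat x\|=\|\phi_i(K^*K)\hat x\|$ is non-increasing in $i$. For $\ell\ge\nu$ we have $\phi_i(t)\le(1+t/(\nu\alpha_i))^{-\nu}\le(\nu\alpha_i/t)^{\nu/2}$, so
\begin{equation}\label{bias}
b_{i_*}\lesssim k^{-\nu q/2}.
\end{equation}
Let $V_i:=\tr R_i\Gamma R_i^*$. From $1-\phi_i(t)\le\min(1,t/\alpha_i)$ and (A2) we get, for $i\le i_*$,
\begin{equation}\label{var}
V_i\lesssim\sum_{j\le k}j^{q-p}+k^{2q}\sum_{j>k}j^{-q-p}\lesssim k^{q+1-p}.
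\end{equation}
By \eqref{fourth} and the inequalities of Markov and Chebyshev, for every $i\le\ell^2$ the bounds
$$\|R_i(\bar Y_n-\hat y)\|\le\frac\ell2\sqrt{\frac{V_i}n},\qquad\frac{V_i}4\le\frac1{\ell^3}\sum_{j\le\ell^3}\|R_iZ_j'\|^2\le4V_i$$
fail with probability $O(\ell^{-3})$. So with probability tending to one they hold for all $i\le\ell^2$, together with $\|\bar Y_n\|^2\le n$, $\ \ell^{-3}\sum_{j\le\ell^3}\|Z_j'\|^2\le n$ and the event of Lemma \ref{precond}. We work on this event, where $i_*\le i_{\max}$ by Lemma \ref{cost}.

By \eqref{inexact}, we have $\frac12\sqrt{V_i}-\frac12\le s_i\le2\sqrt{V_i}+\frac12$ for $i\le i_{\max}$. Hence
$$\|x_i-\hat x\|\le b_i+\frac1{\sqrt n}+\frac\ell2\sqrt{\frac{V_i}n}\le b_i+\delta_i.$$
Moreover, \eqref{var} and $k^Q\le n/\ell^2$ give
\begin{equation}\label{delta}
\delta_{i_*}\lesssim\ell\,n^{-1/2}k^{(q+1-p)/2}\le k^{-\nu q/2}.
\end{equation}
The sequence $(\delta_i)$ is non-decreasing. So for $i\le j\le i_{\max}$ we have $\|x_j-x_i\|\le2b_i+2\delta_j$, and thus $\Phi(i)\le2(b_i+\delta_i)$. On the other hand, $\|x_j-x_i\|\le\Phi(i)+\Phi(j)$ by the definition of $\Phi$. Since $\Phi(\hat\imath)\le\Phi(i_*)$, we conclude with \eqref{bias} and \eqref{delta} that
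$$\|X_n-\hat x\|\le2\Phi(i_*)+b_{i_*}+\delta_{i_*}\le5(b_{i_*}+\delta_{i_*})\lesssim k^{-\nu q/2}.$$
All probability bounds above are uniform over the problems considered, so the proof is complete.\hfill$\square$

\section{Concluding remarks}\label{sec:4}

For $1<p\le q$ and under the assumptions of Theorem \ref{upper}, the rate of \cite{Jahn} can be attained up to a logarithmic factor without the singular value decomposition of $K$. The exponent of the required number of evaluations is $\tau_r$. It is achieved by rescaling with the sample covariance, and it cannot be lowered even with exact knowledge of $\hat y$ and $\Gamma$.

The results concern exponents. The constant $\Lambda$ in Theorem \ref{lower} depends on $\varepsilon$, and we do not know the exact exponent for a fixed $\Lambda$ when $0<r<q$. The operators in the lower bound have a non-trivial null space, which the setting of \cite{Jahn} permits. Further structure, such as positivity of $K$, may reduce the cost. On the other side, Algorithm \ref{alg} is analysed in exact arithmetic, its logarithmic factors are not optimised, and the work spent on $\hat\Gamma$ is not counted. Finally, the algorithm adapts to the unknown parameters within a given budget. It remains open whether a stopping rule of discrepancy type can also find the budget $n^{\tau_r}$ from the data.

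\end{document}
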